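# Data-Dependent Regret Bounds for Constrained MABs Beyond the Given Safe Strategy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed bandits with adversarial losses and stochastic *hard* constraints. Genalti et al. (2025) proved a regret bound of $\widetilde{\mathcal O}(K\sqrt Q/\rho+\sqrt{KL^*}/\rho)$ for this problem. Here $L^*$ is the loss of the benchmark, $\rho$ is the margin of a strictly feasible strategy given to the learner, and $Q$ is the sum of the squared loss gaps of that strategy. They conjectured that the second factor $1/\rho$ can be removed. We prove the conjecture, and we reduce $K$ to $\sqrt K$ in the first term. Our main result shows that the first term need not refer to the given strategy at all. It can be evaluated at the *best strictly feasible strategy in hindsight*, and it scales with the variance of the costs. The given strategy only affects an additive term that is polylogarithmic in the horizon. The algorithm needs no prior knowledge of the losses or the variances, and its guarantees hold with high probability against adaptive adversaries. We also prove lower bounds showing that each term is needed, with the stated dependence on $K$.

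## 1 Introduction

In a constrained *multi-armed bandit* (MAB), the learner minimizes regret while keeping some unknown expected costs below given thresholds. Under *hard constraints*, it must do so in every round. It is therefore given a strictly feasible strategy $x^\diamond$, which it can mix with strategies whose costs are still uncertain (see, *e.g.*, Pacchiano et al., 2021; Stradi et al., 2025).

Genalti et al. (2025) obtained the first *data-dependent* guarantee for this problem. They assume that $x^\diamond$ has the largest possible margin $\rho$, and their main result (Theorem 4) reads

$$
R_T\le\widetilde{\mathcal O}\Bigg(\frac K\rho\sqrt{\sum_{t=1}^T\big(\ell_t^\top(x^\diamond-x^*)\big)^2}+\frac1\rho\sqrt{KL^*}\Bigg),\tag{1}
$$

where $x^*$ is the best feasible strategy in hindsight and $L^*$ is its total loss. The proof also carries an additive term of order $K/\rho^6$. They call the two terms in (1) the *safety complexity* and the *bandit complexity*, and they conjecture that the latter should not depend on $\rho$. More recently, Zuo and Stradi (2026) allowed $x^\diamond$ to have a smaller margin $d$. In MABs, their result gives the worst-case bound $\widetilde{\mathcal O}(\sqrt{KT}/\rho+K/(d\rho))$.

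Both algorithms obtain safety from a strategy selected for its margin alone. That strategy may have large losses, while another one offers a similar margin at almost no loss. This leads to the following question:

> *Can the price of safety be set by the best strictly feasible strategy in hindsight?*

We show that it can. Related works, including those whose techniques we use, are discussed in Appendix A.

### 1.1 Original Contributions

All our upper bounds are attained by one algorithm, called `LADDER`, which satisfies the constraints in every round with high probability.

**Warm-Up: The Conjectured Bound.** In the setting of Genalti et al. (2025), we prove

$$
R_T\le\widetilde{\mathcal O}\Big(\frac{\sqrt{K\,Q(x^\diamond)}}{\rho}+\sqrt{KL^*}+K\Big),
$$

where $Q(x^\diamond)$ is the sum of squares in (1), restricted to positive gaps (Theorem 2). This settles their conjecture, saves a factor $\sqrt K$ in the safety complexity, and removes the term $K/\rho^6$.

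**The Best Anchor in Hindsight.** We call *anchor* any strategy $v$ with margin $\rho(v)>0$. Our main result (Theorem 3) states that, simultaneously for all anchors,

$$
R_T\le\widetilde{\mathcal O}\Big(\frac{\sqrt{V\,D(v)}}{\rho(v)}+\sqrt{KL^*}+\frac{K+V/\rho^*}{\min\{d,\rho(v)\}}\Big).
$$

Here $\rho^*$ is the largest margin, $V\le K/4$ is the total variance of the costs, and $D(v)$ is the smaller of $Q(v)$ and the total excess loss of $v$. In the worst case, this recovers the MAB bound of Zuo and Stradi (2026). It can also be polylogarithmic in $T$ on instances where their bound, the bound (1), and the conjectured bound are all of order $\sqrt T$.

**Lower Bounds.** We show that each of the three terms is needed, including its dependence on $K$ and $V$ (Theorem 4). For constant losses and one Bernoulli constraint, we also show that the best ratio between loss gap and margin bounds the regret from below instance by instance (Theorem 5).

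## 2 Multi-Armed Bandits with Hard Constraints

There are $K\ge2$ actions, $m$ constraints with known thresholds $\alpha_i\in[0,1]$, and $T$ rounds. In round $t$, an adaptive adversary picks $\ell_t\in[0,1]^K$. The learner picks a strategy $x_t$ in the simplex $\Delta_K$ and draws $a_t\sim x_t$. It observes a loss $o_t\in[0,1]$ and the costs $g_{t,i}(a_t)$ for $i\in[m]$.

Let $\mathcal F_t$ contain everything determined before $a_t$ is drawn, and let $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. The cost vectors $g_{t,i}\in[0,1]^K$ are i.i.d. across rounds and independent of $(\mathcal F_t,a_t)$, with unknown means $g_i$. We assume that $\mathbb E[o_t\mid\mathcal F_t,a_t]=\ell_t(a_t)$. The model of Genalti et al. (2025) is the case $o_t=\ell_t(a_t)$, and stochastic losses are the case of constant $\ell_t$.

The *margin* of a strategy is the concave function $\rho(x):=\min_i(\alpha_i-g_i^\top x)$, and $\rho^*:=\max_x\rho(x)$. A strategy is *feasible* if $\rho(x)\ge0$. Let $x^*$ be any feasible strategy of minimum total loss, and define

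$$
L^*:=\sum_{t=1}^T\ell_t^\top x^*,\qquad R_T:=\sum_{t=1}^T\ell_t^\top x_t-L^*.
$$

**Assumption 1 (Knowledge of a strictly feasible strategy).** *The learner is given $x^\diamond\in\Delta_K$ and numbers $d,\bar\rho$ such that $0<d\le\rho(x^\diamond)$ and $\rho^*\le\bar\rho\le1$.*

The choice $\bar\rho=1$ is always valid. Genalti et al. (2025) study the case $d=\bar\rho=\rho^*$. An algorithm is *$\delta$-safe* if, on every instance for which its inputs satisfy Assumption 1, all of $x_1,\dots,x_T$ are feasible with probability at least $1-\delta$.

Write $[y]^+=\max\{y,0\}$. For an anchor $v$, let

$$
Q(v):=\sum_{t=1}^T\big([\ell_t^\top(v-x^*)]^+\big)^2,\qquad G(v):=\sum_{t=1}^T\ell_t^\top(v-x^*),\qquad D(v):=\min\{Q(v),G(v)\}.
$$

Since $v$ is feasible, $G(v)\ge0$. Finally, let

$$
\sigma_a^2:=\max_i\operatorname{Var}\big(g_{t,i}(a)\big),\qquad V:=\sum_{a=1}^K\sigma_a^2,\qquad M:=K+\frac V{\rho^*}.
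$$

**Remark 1 (On the horizon and logarithmic factors).** In the upper bounds we assume $d\ge4/T$. Otherwise $M/d\ge T/2$, and always playing $x^\diamond$ meets our main bound. We write

$$
\Lambda:=\lceil\log_2(KT)\rceil,\qquad\iota:=\ln(8mKT\Lambda^3/\delta),\qquad B:=K\iota\Lambda^2,
$$

where $\delta\in(0,1)$. The notation $\widetilde{\mathcal O}$ hides only universal constants and powers of $\Lambda$ and $\iota$.

## 3 Staying Safe With a Ladder of Margins

The learner does not know the best anchor, nor how much margin it will need in a given round. It therefore runs one regret minimizer for each margin in a geometric grid. This section describes their decision spaces, their updates, and the rule that combines them.

### 3.1 Cost Estimation and Tightened Decision Spaces

Let $N_t(a)$ be the number of plays of $a$ before round $t$, and let $n_t(a):=\max\{1,N_t(a)\}$. Let $\widehat g_{t,i}(a)$ be the sample mean of the corresponding costs (zero if there are none), and let $s_{t,i}(a)^2$ be their unbiased sample variance. Set $\beta_t(a):=1$ if $N_t(a)\le1$, and otherwise

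$$
\beta_t(a):=\max_i s_{t,i}(a)\sqrt{\frac{2\iota}{n_t(a)}}+\frac{4\iota}{n_t(a)}.
$$

All our upper bounds hold on a single event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-\delta$, defined in Appendix B.1.

**Lemma 1.** *On $\mathcal E$, for all $t,i,a$,*

$$
|\widehat g_{t,i}(a)-g_i(a)|\le\beta_t(a)\le\sigma_a\sqrt{\frac{2\iota}{n_t(a)}}+\frac{7\iota}{n_t(a)},\qquad\sum_{\tau=1}^T\frac{x_\tau(a)}{n_\tau(a)}\le6\iota .
$$

The ladder has $J:=\lfloor\log_2(\bar\rho T)\rfloor\le\Lambda$ *rungs*. Rung $j\in[J]$ targets the margin $\epsilon_j:=2^{1-j}\bar\rho$, so that $2/T\le\epsilon_J<4/T$. Its decision space is

$$
\mathcal S_{t,j}:=\Big\{y\in\Delta_K:\ y(a)\ge\tfrac1{KT}\ \ \forall a,\quad(\widehat g_{t,i}-\beta_t)^\top y\le\alpha_i-\tfrac{\epsilon_j}2\ \ \forall i\Big\}.
$$

Rung $j$ is *active* in round $t$ if $\mathcal S_{\tau,j}\neq\emptyset$ for all $\tau\le t$. Since $\mathcal S_{t,j}\subseteq\mathcal S_{t,j+1}$, the active rungs, if there are any, form an interval $\{j_t,\dots,J\}$. Let $j^*$ be the smallest index with $\epsilon_{j^*}\le\rho^*$. It exists because $\epsilon_J<4/T\le d$.

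**Lemma 2.** *On $\mathcal E$, if $\rho(u)\ge\epsilon_j$, then $u':=(1-\frac1T)u+\frac1{KT}\mathbf 1$ belongs to $\mathcal S_{t,j}$ for all $t$. Moreover, $j_t\le j^*$ and $\epsilon_{j_t}\ge\rho^*/2$ for all $t$.*

### 3.2 Small-Loss Bounds via Weighted Updates

Each rung runs online mirror descent (OMD) with the log-barrier, whose Bregman divergence is

$$
D_\psi(u,y)=\sum_a\Big(\frac{u(a)}{y(a)}-1-\ln\frac{u(a)}{y(a)}\Big).
$$

A rung stores two vectors $\widetilde y$ and $h$. A *reset* sets them to $\mathbf 1/K$ and $0$, respectively. In round $t$, an active rung proposes

$$
y_{t,j}:=\operatorname*{arg\,min}_{y\in\mathcal S_{t,j}}D_\psi(y,\widetilde y_{t,j}).\tag{2}
$$

The proposal enters $x_t$ with some weight $w_{t,j}$. Given a learning rate $\eta$, the rung then computes

$$
\begin{aligned}
h_{t,j}(a)&:=\max\Big\{h_{t-1,j}(a),\frac1{y_{t,j}(a)}\Big\},&b_{t,j}(a)&:=\frac{h_{t,j}(a)-h_{t-1,j}(a)}{2\eta},\\
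z_{t,j}(a)&:=\frac{w_{t,j}\,o_t\,\mathbb 1\{a_t=a\}}{x_t(a)},&\frac1{\widetilde y_{t+1,j}(a)}&:=\frac1{y_{t,j}(a)}+\eta\big(z_{t,j}(a)-b_{t,j}(a)\big).
\end{aligned}\tag{3}
$$

The bonus $b_{t,j}$ pays for overestimating the loss of the comparator. The estimate $z_{t,j}$ contains the weight $w_{t,j}$, so that $x_t\ge w_{t,j}y_{t,j}$ implies

$$
z_{t,j}^\top y_{t,j}\le1.\tag{4}
$$

This holds however small the weight is, which is why no margin appears in our bandit complexity.

### 3.3 Balancing the Rungs

Define the *deficit* of an active rung as $e_{t,j}:=[2\beta_t^\top y_{t,j}-\epsilon_j/4]^+$. On $\mathcal E$, Lemma 1 gives

$$
\rho(y_{t,j})\ge\frac{\epsilon_j}2-2\beta_t^\top y_{t,j}\ge\frac{\epsilon_j}4-e_{t,j}.\tag{5}
$$

We let the reserve $\epsilon_j/4$ of each rung cover the deficit of the next one. The strategy $x^\diamond$, which has index $0$, covers only the first active rung. Formally, $w_t$ is the unique probability vector on $\{0\}\cup\{j_t,\dots,J\}$ such that

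$$
\frac{\epsilon_j}4\,w_{t,j}=e_{t,j+1}\,w_{t,j+1}\quad(j_t\le j<J),\qquad d\,w_{t,0}=e_{t,j_t}\,w_{t,j_t}.\tag{6}
$$

It is found by starting from $w_{t,J}=1$, solving backwards, and normalizing. In particular $w_{t,J}>0$, so $x_t$ has full support and (3) involves no division by zero. Inactive rungs have weight zero. If no rung is active, we set $w_{t,0}=1$.

## 4 Warm-Up: A Margin-Free Bandit Complexity

### 4.1 The `LADDER` Algorithm

Algorithm 1 assembles the three components. It works in phases, and it halves the learning rate whenever the loss observed in a phase reaches a budget. Each round requires at most $J$ convex programs.

> **Algorithm 1** `LADDER`
>
> **Require:** $T$, $\delta$, $\{\alpha_i\}_{i\in[m]}$, and $x^\diamond,d,\bar\rho$ as in Assumption 1
>
> 1. Start phase $p\gets0$ and reset all rungs.
> 2. **For** $t\in[T]$:
>    1. Set $\eta\gets2^{-p}/(4\iota)$. Compute $\widehat g_{t,i}$, $\beta_t$, and the sets $\mathcal S_{t,j}$.
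>    2. Compute the proposals of the active rungs by (2) and the weights by (6).
>    3. Play $a_t\sim x_t:=w_{t,0}x^\diamond+\sum_{j\text{ active}}w_{t,j}y_{t,j}$ and observe the feedback.
>    4. Update the active rungs by (3).
>    5. If the losses observed in phase $p$ sum to at least $4^pB$, start phase $p\gets p+1$ and reset all rungs. The cost statistics are kept.

### 4.2 Theoretical Guarantees of `LADDER`

We begin with safety, which follows because the deficits in (5) cancel under (6).

**Theorem 1.** *On $\mathcal E$, every strategy played by `LADDER` is feasible. Hence `LADDER` is $\delta$-safe.*

The regret analysis rests on two lemmas. The first bounds the total weights $W_j:=\sum_tw_{t,j}$.

**Lemma 3.** *Let $C:=384\iota^2$. On $\mathcal E$,*

$$
W_0\le\frac{CM}d,\qquad W_j\le C\Big(\frac V{\epsilon_j^2}+\frac K{\epsilon_j}\Big)\quad\text{for all }j\in[J].
$$

Intuitively, a rung receives weight only while the next rung plays poorly estimated actions, and those plays improve the estimates. The second lemma says that each rung competes with all the strategies that have its target margin.

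**Lemma 4.** *Let $A:=\sum_t\ell_t^\top x_t$. On $\mathcal E$, for all $u_{j^*},\dots,u_J\in\Delta_K$ with $\rho(u_j)\ge\epsilon_j$,*

$$
\sum_{j=j^*}^J\sum_{t=1}^Tw_{t,j}\,\ell_t^\top(y_{t,j}-u_j)\le114\sqrt{BA}+37B.
$$

Choosing each $u_j$ on the segment between $x^*$ and $x^\diamond$ proves the conjecture.

**Theorem 2.** *Suppose that $d=\bar\rho=\rho^*=:\rho$. On $\mathcal E$, `LADDER` satisfies*

$$
R_T\le\mathcal O\Big(\frac{\iota\Lambda}\rho\sqrt{K\,Q(x^\diamond)}+\Lambda\sqrt{\iota KL^*}+K\iota\Lambda^2\Big).
$$

The results of Sections 3 and 4 are proved in Appendix B.

## 5 Data-Dependent Guarantees with the Best Anchor in Hindsight

### 5.1 The Main Regret Bound

The comparators in Lemma 4 may be chosen after the interaction has ended. We can therefore place them between $x^*$ and any anchor, although the algorithm never identifies that anchor.

**Theorem 3.** *Under Assumption 1, with probability at least $1-\delta$, `LADDER` plays only feasible strategies and satisfies, simultaneously for all $v\in\Delta_K$ with $\rho(v)>0$,*

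$$
R_T\le\widetilde{\mathcal O}\Bigg(\underbrace{\frac{\sqrt{V\,D(v)}}{\rho(v)}}_{\text{(A) Safety Complexity}}+\underbrace{\sqrt{KL^*}}_{\text{(B) Bandit Complexity}}+\underbrace{\frac{M}{\min\{d,\rho(v)\}}}_{\text{(C) Start-Up Cost}}\Bigg).
$$

To reach margin $\epsilon_j$, the comparator of rung $j$ moves a fraction $\epsilon_j/\rho(v)$ of the way from $x^*$ to $v$. By Lemma 3, the rung has total weight about $V/\epsilon_j^2$. The factors $\epsilon_j$ then cancel in the Cauchy–Schwarz inequality. Appendix C.1 gives the proof, with explicit logarithmic factors.

**Remark 2 (Comparison with previous bounds).** Taking $v$ of margin $\rho^*$ gives $\widetilde{\mathcal O}(\sqrt{KT}/\rho^*+K/(d\rho^*))$, the MAB case of Zuo and Stradi (2026). Term (A) vanishes if $x^*$ is strictly feasible, or if the costs are deterministic.

It can also be small when neither holds. Take three actions with noisy costs, margins $\rho,\rho/2,0$, and constant losses $1,T^{-1/2},0$, respectively. Let $x^\diamond$ be the first action, and let $\rho$ be constant. Then $Q(x^\diamond)=T$, so both (1) and Theorem 2 give a bound of order $\sqrt T$. The second action has $D(v)=1$, so Theorem 3 gives polylogarithmic regret.

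**Remark 3 (Stochastic losses).** Suppose that $\ell_t=\ell$ for all $t$, and let

$$
\Gamma:=\min_{v:\rho(v)>0}\frac{\ell^\top(v-x^*)}{\rho(v)}.
$$

The function $\epsilon\mapsto\min\{\ell^\top x:\rho(x)\ge\epsilon\}$ is convex and piecewise linear on $[0,\rho^*]$. Hence the minimum defining $\Gamma$ is attained and equals the right derivative of this function at zero. That is, $\Gamma$ is the shadow price of the constraints. On a fixed instance, Theorem 3 gives regret $\widetilde{\mathcal O}(\Gamma\sqrt{VT}+\sqrt{KL^*})$ plus a term polylogarithmic in $T$.

### 5.2 Regret Lower Bounds

The next theorem adds the dependence on $K$ and on the variance to the lower bounds of Genalti et al. (2025) and Zuo and Stradi (2026).

**Theorem 4.** *Let $K\ge3$, $\delta\le1/8$, $\sigma\in(0,1/4]$, and $0<d\le\rho\le1/4$. Fix a $\delta$-safe algorithm. Each of the following holds on some instance with $m=1$, $\rho(x^\diamond)=d$, $\rho^*=\bar\rho=\rho$, $V\le K\sigma^2$, and oblivious losses.*

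*(a) Suppose that $d=\rho$ and $T\ge K\sigma^2/\rho^2$, and fix $L,q\in\{K,\dots,T\}$. Then $L^*\le L$ and $\sum_t(\ell_t^\top(x^\diamond-x^*))^2\le q$ surely, while*

$$
\mathbb E[R_T]\ge\Omega\Big(\frac{\sqrt{K\sigma^2q}}\rho+\sqrt{KL}\Big).
$$

*(b) We have $L^*=0$ and some optimal strategy has margin $\rho$, while*

$$
\mathbb E[R_T]\ge\Omega\Big(\min\Big\{T,\frac{K+K\sigma^2/\rho}d\Big\}\Big).
$$

Part (a) matches terms (A) and (B). With $\sigma=1/4$, it shows that Theorem 2 is minimax optimal in this range, up to logarithmic factors. In part (b), choosing $v=x^*$ makes (A) and (B) vanish, so the bound matches term (C).

These are worst-case statements. The next result shows that the best anchor also matters on individual instances.

**Theorem 5.** *Consider any instance with $m=1$, Bernoulli costs with means in $[1/4,3/4]$, and constant losses observed without noise. Suppose that $\rho(x^\diamond)\ge d+1/(8\sqrt T)$. Then every $\delta$-safe algorithm with $\delta\le1/8$ has $R_T\ge\Gamma\sqrt T/8$ with probability at least $1/2$.*

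Both theorems are proved in Appendix C.2. By Remark 3, term (A) is tight on each instance of Theorem 5 up to $\sqrt K$ and logarithmic factors. We leave open the exact instance-wise dependence on the actions, as well as the extension of Theorem 3 to Markov decision processes.

## References

- A. Agarwal, H. Luo, B. Neyshabur, and R. E. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
- S. Amani, M. Alizadeh, and C. Thrampoulidis. Linear stochastic bandits under safety constraints. *NeurIPS*, 2019.
- P. Auer. Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 2002.
- P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- D. J. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.
- D. J. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: Robustness of fast convergence. *NeurIPS*, 2016.
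- A. Gangrade and V. Saligrama. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.
- G. Genalti, F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Data-dependent regret bounds for constrained MABs. arXiv:2505.20010, 2025.
- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. *NeurIPS*, 2016.
- S. Hutchinson, B. Turan, and M. Alizadeh. Directional optimism for safe linear bandits. *AISTATS*, 2024.
- C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. *NeurIPS*, 2020.
- M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: Online convex optimization with long term constraints. *JMLR*, 2012.
- A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
- A. Pacchiano, M. Ghavamzadeh, and P. Bartlett. Contextual bandits with stage-wise constraints. arXiv:2401.08016, 2024.
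- A. Pacchiano, M. Ghavamzadeh, P. Bartlett, and H. Jiang. Stochastic bandits with linear constraints. *AISTATS*, 2021.
- F. E. Stradi, M. Castiglioni, A. Marchesi, and N. Gatti. Learning adversarial MDPs with stochastic hard constraints. *ICML*, 2025.
- J. Zimmert and T. Lattimore. Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. *COLT*, 2022.
- Q. Zuo and F. E. Stradi. Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153, 2026.

# Appendix

- Appendix A discusses related works.
- Appendix B proves the results of Sections 3 and 4.
- Appendix C proves the results of Section 5.

## A Related Works

**Data-Dependent Regret Bounds.** Foster et al. (2016) used the log-barrier to obtain small-loss bounds under bandit feedback. Lee et al. (2020) proved high-probability versions using the increasing learning rates of Agarwal et al. (2017). Our Lemma 4 follows their plan of cancelling the estimation error with a negative regret term. We generate that term with an explicit bonus, an idea from Foster et al. (2020) and Zimmert and Lattimore (2022). Our minimax lower bounds use the method of Auer et al. (2002), which Gerchinovitz and Lattimore (2016) extended to small losses.

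**Online Learning with Hard Constraints.** The closest work is Genalti et al. (2025). Like Stradi et al. (2025), they run OMD on an optimistic decision space and mix its output with $x^\diamond$. We build on this design, and we also borrow their use of correlated losses in lower bounds.

Zuo and Stradi (2026) first search optimistically for a policy of nearly maximal margin and then use it in place of $x^\diamond$. They prove matching bounds of order $\sqrt T/\rho^*+1/(d\rho^*)$. Their results cover Markov decision processes, which ours do not, but they are not data-dependent. Our first active rung plays a role similar to their search. Bounding the weight of $x^\diamond$ by the uncertainty of the strategy actually played appears in their analysis, and earlier in Hutchinson et al. (2024) and Gangrade and Saligrama (2025).

For stochastic losses, Pacchiano et al. (2024) and Gangrade and Saligrama (2025) give bounds involving the suboptimality and the margin of the *given* safe action. Amani et al. (2019) obtain sharper bounds when the optimal action has a known positive margin. Tightening the constraints (Mahdavi et al., 2012) and using geometric levels of confidence (Auer, 2002) are both classical. To our knowledge, the balancing rule (6) and the guarantee for the best anchor in hindsight are new.

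## B Omitted Proofs for the Ladder and the Warm-Up

### B.1 The Clean Event

We use two concentration results. First, consider $n\ge2$ i.i.d. variables in $[0,1]$ with mean $\mu$, variance $\sigma^2$, sample mean $\widehat\mu$, and unbiased sample variance $s^2$. By Maurer and Pontil (2009, Theorems 3 and 10), with probability at least $1-4e^{-\iota}$,

$$
|\widehat\mu-\mu|\le\sigma\sqrt{\frac{2\iota}n}+\frac\iota{3n},\qquad|s-\sigma|\le\sqrt{\frac{2\iota}{n-1}}.\tag{7}
$$

Second, let $X_t\in[0,1]$ be $\mathcal F_{t+1}$-measurable and fix $\lambda\in(0,1]$. Each of the following holds with probability at least $1-e^{-\iota}$:

$$
\sum_tX_t\le(1+\lambda)\sum_t\mathbb E_tX_t+\frac\iota\lambda,\tag{8}
$$

$$
\sum_tX_t\ge(1-\lambda)\sum_t\mathbb E_tX_t-\frac\iota\lambda.\tag{9}
$$

Indeed, $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb E_te^{\pm\lambda X_t}\le\exp((\pm\lambda+\lambda^2)\mathbb E_tX_t)$. Markov's inequality for the resulting supermartingales yields (8) and (9).

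Let $I_p$ be the set of rounds in phase $p$. The event $\{t\in I_p\}$ belongs to $\mathcal F_t$. A phase $p\ge1$ can start only if $4^{p-1}B\le T$, so $p\le\Lambda$.

The event $\mathcal E$ requires the following for all $i\in[m]$, $a\in[K]$, $j\in[J]$, $p\in\{0,\dots,\Lambda\}$, and $H\in\{2^0,\dots,2^\Lambda\}$. Variables attached to inactive rungs are set to zero.

- **(E1)** Inequalities (7) for the first $n$ observations of cost $i$ of action $a$, for each $2\le n\le T$. As usual, this i.i.d. sequence is extended beyond the last play of $a$.
- **(E2)** Inequality (9) with $\lambda=1/2$ and $X_t=\mathbb 1\{a_t=a\}/n_t(a)$.
- **(E3)** Inequality (8) with $\lambda=2^{-p}$ and $X_t=z_{t,j}(a)\,\mathbb 1\{t\in I_p,\ h_{t,j}(a)\le H\}/H$.
- **(E4)** Inequality (9) with $\lambda=2^{-p}$ and $X_t=z_{t,j}^\top y_{t,j}\,\mathbb 1\{t\in I_p\}$.
- **(E5)** Inequality (9) with $\lambda=1/2$ and $X_t=o_t\mathbb 1\{t\in I_p\}$, and inequality (8) with $\lambda=1$ and $X_t=o_t$.

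The variables in (E3) and (E4) lie in $[0,1]$ by (4), which also gives $z_{t,j}(a)\le1/y_{t,j}(a)\le h_{t,j}(a)$. Since $\Lambda\ge3$, a union bound shows that $\mathcal E$ fails with probability at most

$$
\big(4mKT+K+K(\Lambda+1)^3\big)e^{-\iota}\le\delta.
$$

**Proof of Lemma 1.** The first claim is immediate if $N_t(a)\le1$. If $n=N_t(a)\ge2$, exchanging $s$ and $\sigma$ in $\sigma\sqrt{2\iota/n}$ changes it by at most $2\sqrt2\,\iota/n$, by (7). The first claim follows from $2\sqrt2+1/3\le4$ and $2\sqrt2+4\le7$.

For the second claim, $\sum_t\mathbb 1\{a_t=a\}/n_t(a)\le2+\ln T\le\iota$. Hence (E2) gives $\sum_tx_t(a)/n_t(a)\le2\iota+4\iota$. ∎

**Proof of Lemma 2.** Every coordinate of $u'$ is at least $1/(KT)$. Since $\epsilon_j\ge2/T$,

$$
(\widehat g_{t,i}-\beta_t)^\top u'\le g_i^\top u'\le g_i^\top u+\frac1T\le\alpha_i-\frac{\epsilon_j}2.
$$

Applying this to a strategy of margin $\rho^*$ gives $j_t\le j^*$. If $j^*=1$, then $\epsilon_{j^*}=\bar\rho\ge\rho^*$. Otherwise, $\epsilon_{j^*}=\epsilon_{j^*-1}/2>\rho^*/2$. In both cases $\epsilon_{j_t}\ge\epsilon_{j^*}\ge\rho^*/2$. ∎

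### B.2 Safety Property and Total Weights

**Proof of Theorem 1.** By concavity of the margin, (5), and (6),

$$
\rho(x_t)\ge d\,w_{t,0}+\sum_{j=j_t}^Jw_{t,j}\Big(\frac{\epsilon_j}4-e_{t,j}\Big)=\frac{\epsilon_J}4\,w_{t,J}\ge0.\qquad∎
$$

**Proof of Lemma 3.** Lemma 1 and the AM–GM inequality give

$$
2\beta_t(a)-\frac{\epsilon_j}4\le\frac\iota{n_t(a)}\Big(\frac{8\sigma_a^2}{\epsilon_j}+14\Big).
$$

Fix $\epsilon>0$. We average this inequality with respect to $y_{t,j}$ and use $w_{t,j}y_{t,j}\le x_t$. For every active rung with $\epsilon_j\ge\epsilon/2$, we get

$$
w_{t,j}e_{t,j}\le\Phi_t(\epsilon):=16\iota\sum_a\frac{x_t(a)}{n_t(a)}\Big(\frac{\sigma_a^2}\epsilon+1\Big).
$$

By Lemma 1, $\sum_t\Phi_t(\epsilon)\le96\iota^2(V/\epsilon+K)$.

For $1\le j<J$, equation (6) and $\epsilon_{j+1}=\epsilon_j/2$ give $w_{t,j}\le4\Phi_t(\epsilon_j)/\epsilon_j$. This also holds when rung $j$ is inactive. Equation (6) and Lemma 2 give $w_{t,0}\le\Phi_t(\rho^*)/d$. Summing over $t$ proves the claim for $0\le j<J$. Finally, $W_J\le T<4/\epsilon_J$. ∎

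### B.3 Weighted Regret of the Rungs

**Proof of Lemma 4.** Fix a nonempty phase $p$ and a rung $j\ge j^*$. We drop the index $j$, and until the last step sums over $t$ range over $I_p$. Let $\lambda=2^{-p}$, so that $\eta=\lambda/(4\iota)$. Let $u'$ be the strategy obtained from $u_j$ in Lemma 2.

**Bound on the estimated regret.** If $b_t(a)>0$, then $h_t(a)=1/y_t(a)$. Hence, in all cases,

$$
\eta\,y_t(a)b_t(a)=\frac12\Big(1-\frac{h_{t-1}(a)}{h_t(a)}\Big)\le\frac12.
$$

The bracket equals $1$ in the first round of the phase, and it is at most $\ln(h_t(a)/h_{t-1}(a))$ afterwards. Since $1\le h_t(a)\le KT$,

$$
\sum_tb_t^\top y_t\le\frac K{2\eta}\big(1+\ln(KT)\big).\tag{10}
$$

Let $\xi_t(a):=\eta\,y_t(a)(z_t(a)-b_t(a))\ge-1/2$. Then $y_t(a)/\widetilde y_{t+1}(a)=1+\xi_t(a)$, so the update (3) always yields a positive vector. Expanding the divergences gives

$$
\eta(z_t-b_t)^\top(y_t-u')=D_\psi(u',y_t)-D_\psi(u',\widetilde y_{t+1})+\sum_a\big(\xi_t(a)-\ln(1+\xi_t(a))\big).
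$$

Since $u'\in\mathcal S_{t,j}$, the Pythagorean inequality for Bregman projections gives $D_\psi(u',y_t)\le D_\psi(u',\widetilde y_t)$. The divergences thus telescope to at most

$$
D_\psi(u',\mathbf 1/K)=-\sum_a\ln(Ku'(a))\le K\ln T.
$$

Next, $\xi-\ln(1+\xi)\le\xi^2$ for $\xi\ge-1/2$. By (4) and the bound on $\eta\,y_t(a)b_t(a)$,

$$
\xi_t(a)^2\le\eta^2y_t(a)z_t(a)+\frac\eta2\,y_t(a)b_t(a).
$$

Summing over the phase and using (10), we obtain

$$
(1-\eta)\sum_tz_t^\top y_t-\sum_t(z_t-b_t)^\top u'\le\frac{K\ln T}\eta+\frac32\sum_tb_t^\top y_t\le\frac{2K\Lambda}\eta=\frac{8K\Lambda\iota}\lambda.\tag{11}
$$

**Bound on the estimation errors.** Let $h(a)$ be the last value of $h_t(a)$ in the phase, so that $\sum_tb_t(a)=h(a)/(2\eta)$. Let $H$ be the smallest power of two with $H\ge h(a)$. Then $H\le2^\Lambda$, and $H\iota/\lambda=H/(4\eta)\le\sum_tb_t(a)$. Therefore (E3) gives

$$
\sum_t\big(z_t(a)-b_t(a)\big)\le(1+\lambda)\sum_tw_t\ell_t(a).
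$$

This holds for every action. We can thus average it with respect to $u'$, even though $u'$ is chosen in hindsight.

Write $Y:=\sum_tw_t\ell_t^\top y_t$ and $U:=\sum_tw_t\ell_t^\top u'$. By (E4) and $\eta\le\lambda$,

$$
(1-\eta)\sum_tz_t^\top y_t\ge(1-2\lambda)Y-\frac\iota\lambda.
$$

Substituting both bounds into (11) yields $Y-U\le2\lambda Y+\lambda U+9K\Lambda\iota/\lambda$. Considering separately the cases $U\le Y$ and $U>Y$, we conclude that

$$
Y-U\le3\lambda Y+\frac{9K\Lambda\iota}\lambda.\tag{12}
$$

**Combining rungs and phases.** The stopping rule and (E5) give

$$
\sum_{t\in I_p}\ell_t^\top x_t\le2(4^pB+1)+4\iota\le3\cdot4^pB.
$$

The values $Y$ of the different rungs sum to at most this quantity. Summing (12) over at most $\Lambda$ rungs therefore gives at most $9\cdot2^pB+9\cdot2^pB$. If $P$ is the last nonempty phase, the sum over all phases is at most $36\cdot2^PB$.

If $P\ge1$, then phase $P-1$ reached its budget, and (E5) gives $4^{P-1}B\le2A+\iota$. Since $\iota\le B/8$, this implies $4^PB\le10A$. In all cases, $36\cdot2^PB\le114\sqrt{BA}+36B$.

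Finally, $\ell_t^\top(u'-u_j)\le1/T$, and the weights sum to at most $T$. Replacing each $u'$ by $u_j$ thus costs at most $1\le B$. ∎

### B.4 Proof of the Conjectured Bound

We record two facts that are also used for Theorem 3. Let $u\in\Delta_K$, and let the $u_j$ be as in Lemma 4. Expanding $x_t$ and applying that lemma gives

$$
\begin{aligned}
\sum_t\ell_t^\top(x_t-u)\le{}&114\sqrt{BA}+37B+\sum_tw_{t,0}\,\ell_t^\top(x^\diamond-u)+\sum_{1\le j<j^*}W_j\\
&+\sum_{j\ge j^*}Z_j,\qquad\text{where }Z_j:=\sum_tw_{t,j}\,\ell_t^\top(u_j-u).
\end{aligned}\tag{13}
$$

Moreover, $A=L^*+R_T$. If $R_T\ge0$, then $114\sqrt{BA}\le114\sqrt{BL^*}+R_T/2+114^2B/2$. Hence, for any $Z\ge0$,

$$
R_T\le114\sqrt{BA}+37B+Z\quad\Longrightarrow\quad R_T\le\mathcal O\big(\sqrt{BL^*}+B+Z\big).\tag{14}
$$

**Proof of Theorem 2.** Here $j^*=1$. Take $u=x^*$ and $u_j=x^*+(\epsilon_j/\rho)(x^\diamond-x^*)$. By concavity, $\rho(u_j)\ge\epsilon_j$.

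Set $\epsilon_0:=\rho$. Lemma 3 gives $W_j\le2CK/\epsilon_j^2$ for $0\le j\le J$. By the Cauchy–Schwarz inequality and $w_{t,j}\le1$, the term of index $j\in\{0,\dots,J\}$ in (13) is

$$
\frac{\epsilon_j}\rho\sum_tw_{t,j}\,\ell_t^\top(x^\diamond-x^*)\le\frac{\epsilon_j}\rho\sqrt{W_j\,Q(x^\diamond)}\le\frac{\sqrt{2CK\,Q(x^\diamond)}}\rho.
$$

There are at most $\Lambda+1$ such terms, so (14) gives the result. ∎

## C Omitted Proofs for the Best Anchor in Hindsight

### C.1 Cumulative Regret of `LADDER`

**Proof of Theorem 3.** We work on $\mathcal E$, where Theorem 1 gives safety. Fix an anchor $v$ and write $r:=\rho(v)$. We apply (13) with two choices of a feasible strategy $u$. The first two steps are common to both choices. The margin conditions on the $u_j$ below all follow from concavity.

**Bound on the given strategy and the rungs with $\epsilon_j>\rho^*$.** By Lemma 3 and a geometric sum,

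$$
W_0+\sum_{1\le j<j^*}W_j\le\frac{CM}d+CM\sum_{1\le j<j^*}\frac1{\epsilon_j}\le\frac{CM}d+\frac{2CM}{\rho^*}\le\frac{3CM}d.
$$

**Bound on the rungs with $r<\epsilon_j\le\rho^*$.** Let $\bar x$ have margin $\rho^*$, and take $u_j=u+(\epsilon_j/\rho^*)(\bar x-u)$. Then

$$
Z_j\le\frac{\epsilon_jW_j}{\rho^*}\le C\Big(\frac V{r\rho^*}+\frac K{\rho^*}\Big)\le\frac{CM}r.
$$

**Bound on the rungs with $\epsilon_j\le r$, in terms of $Q(v)$.** Take $u=x^*$ and $u_j=x^*+(\epsilon_j/r)(v-x^*)$. Let $q_t:=[\ell_t^\top(v-x^*)]^+\in[0,1]$.

By Lemma 3, we can split the weights proportionally as $w_{t,j}=w_t'+w_t''$. Both parts lie in $[0,1]$, with $\sum_tw_t'\le CV/\epsilon_j^2$ and $\sum_tw_t''\le CK/\epsilon_j$. Applying the Cauchy–Schwarz inequality to the first part gives

$$
Z_j\le\frac{\epsilon_j}r\Big(\sum_tw_t'q_t+\sum_tw_t''\Big)\le\frac{\sqrt{CV\,Q(v)}+CK}r.
$$

**Bound on the rungs with $\epsilon_j\le r$, in terms of $G(v)$.** If $V=0$, the previous step suffices, so suppose that $V>0$. For $\gamma\in(0,1]$, take $u=(1-\gamma)x^*+\gamma v$. Then $\rho(u)\ge\gamma r$ and

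$$
R_T=\sum_t\ell_t^\top(x_t-u)+\gamma\,G(v).
$$

If $\epsilon_j\le\gamma r$, take $u_j=u$, so that $Z_j=0$. If $\gamma r<\epsilon_j\le r$, take $u_j=u+(\epsilon_j/r)(v-u)$, so that

$$
Z_j\le\frac{\epsilon_jW_j}r\le\frac{CV}{\gamma r^2}+\frac{CK}r.
$$

If $G(v)\le CV/r^2$, choose $\gamma=1$. There are then no rungs of the second kind, and $\gamma G(v)\le\sqrt{CV\,G(v)}/r$. Otherwise, choose $\gamma=\sqrt{CV/G(v)}/r<1$. Then $\gamma G(v)$ and $CV/(\gamma r^2)$ both equal $\sqrt{CV\,G(v)}/r$.

**Final result.** The better of the two choices of $u$ gives

$$
R_T\le114\sqrt{BA}+37B+\frac{3CM}d+(\Lambda+1)\,\frac{\sqrt{CV\,D(v)}+CM}r.
$$

By (14),

$$
R_T\le\mathcal O\Big(\frac{\iota\Lambda\sqrt{V\,D(v)}+\iota^2\Lambda M}{\rho(v)}+\Lambda\sqrt{\iota KL^*}+\frac{\iota^2M}d+K\iota\Lambda^2\Big).
$$

Since $K\le M/d$, this is the stated bound. The event $\mathcal E$ does not depend on $v$, so the bound holds for all anchors at once. ∎

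### C.2 Regret Lower Bounds

**Proof of Theorem 4.** Let $K':=K-1$ and $\alpha_1=1/2$. The strategy $x^\diamond$ plays action $K$, whose cost is deterministically $1/2-d$. Each construction below consists of instances $\nu_0,\dots,\nu_{K'}$. In $\nu_0$, all actions in $[K']$ are *ordinary*. In $\nu_k$, action $k$ is *special*, and the feedback of every other action has the same law as in $\nu_0$. We write $\mathbb P_{\nu_k}$ and $\mathbb E_{\nu_k}$ for probabilities and expectations in $\nu_k$.

**Step 1: Change of measure.** Suppose that the feedback of each action in $[K']$ is a fixed function of a fresh Bernoulli variable $X$. Its mean is $1/2$ for ordinary actions and $1/2-\zeta$ for the special one, where $\zeta\le1/4$.

Let $N(k)$ count the plays of $k$ in the first $n$ rounds. The KL divergence from the first Bernoulli law to the second is $-\frac12\ln(1-4\zeta^2)\le4\zeta^2$. By the chain rule and Pinsker's inequality, the laws of these rounds, including the learner's internal randomness, satisfy

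$$
\operatorname{TV}(\mathbb P_{\nu_0},\mathbb P_{\nu_k})\le\zeta\sqrt{2\,\mathbb E_{\nu_0}[N(k)]}.\tag{15}
$$

In particular, let $n\ge K$ and $\zeta=\frac18\sqrt{K'/n}$. Some $k\in[K']$ has $\mathbb E_{\nu_0}[N(k)]\le n/K'\le n/2$. For this $k$, the distance in (15) is at most $1/4$, so $\mathbb E_{\nu_k}[N(k)]\le3n/4$. Equivalently,

$$
\mathbb E_{\nu_k}\Big[\sum_{t=1}^n\big(1-x_t(k)\big)\Big]\ge\frac n4.\tag{16}
$$

**Step 2: The safety complexity.** Let $d=\rho$, $n=T$, and $\zeta=\frac18\sqrt{K'/T}$. Actions in $[K']$ have loss $0$ and cost $\frac12+2\sigma(X-\frac12+\zeta)\in[0,1]$. This cost has variance at most $\sigma^2$. Its mean is $\frac12+2\sigma\zeta$ for ordinary actions and $\frac12$ for the special one. Action $K$ has loss $\sqrt{q/T}$.

In $\nu_k$, the optimum plays action $k$. Thus $L^*=0$, and the squared gaps of $x^\diamond$ sum to $q$. A feasible strategy satisfies

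$$
\rho\,x(K)\ge2\sigma\zeta\big(1-x(k)-x(K)\big).
$$

The condition on $T$ gives $2\sigma\zeta\le\rho$, so $x(K)\ge(\sigma\zeta/\rho)(1-x(k))$. The regret equals $\sqrt{q/T}\sum_tx_t(K)\ge0$. By (16) and $\delta$-safety,

$$
\mathbb E_{\nu_k}[R_T]\ge\sqrt{\frac qT}\,\frac{\sigma\zeta}\rho\Big(\frac T4-\delta T\Big)\ge\frac{\sigma\sqrt{K'q}}{64\rho}.
$$

**Step 3: The bandit complexity.** Let $d=\rho$, $n=L$, and $\zeta=\frac18\sqrt{K'/L}$. Actions in $[K']$ have cost $1/2$, so every strategy is feasible. For $t\le L$, draw independent uniform variables $U_t\in[0,1]$, and assign the following losses:

- $\frac12\mathbb 1\{U_t\le\frac12\}$ to the ordinary actions;
- $\frac12\mathbb 1\{U_t\le\frac12-\zeta\}$ to the special action;
- $\frac12\mathbb 1\{U_t\le\frac12-\zeta\}+\frac\zeta2$ to action $K$.

All later losses are zero. In $\nu_k$, action $k$ has minimum loss in every round, so every optimal strategy has the same losses as $k$. Hence $L^*\le L$, and the squared gaps of $x^\diamond$ sum to $L\zeta^2/4\le q$.

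For $t\le L$, every other action has expected excess loss $\zeta/2$, and $x_t$ is independent of $U_t$. By (16), $\mathbb E_{\nu_k}[R_T]\ge\zeta L/8=\sqrt{K'L}/64$. Choosing between Steps 2 and 3 according to which bound is larger proves (a).

**Step 4: The start-up cost.** Action $K$ has loss $1$, and all other actions have loss $0$. We distinguish two cases.

- If $\rho\le\sigma^2$, let $\zeta=\rho/\sigma\le1/4$, and give actions in $[K']$ the cost $\frac12+\rho+2\sigma(X-\frac12)\in[0,1]$. Set $s=\rho$ and $n=\min\{T,\lceil K'\sigma^2/(8d\rho)\rceil\}$.
- If $\rho>\sigma^2$, give ordinary actions cost $1$ and the special action cost $\frac12-\rho$. Set $s=\frac12$ and $n=\min\{T,\lceil K'/(4d)\rceil\}$.

In both cases, ordinary actions have margin $-s$. The special action is optimal and has margin $\rho$. The inputs satisfy Assumption 1 in $\nu_0$ as well, where feasibility means

$$
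1-x(K)\le\frac d{d+s}.\tag{17}
$$

The right-hand side is at most $\min\{1/2,d/s\}$. Let $F$ be the event that the first $n$ strategies proposed by the algorithm satisfy (17). It is determined by the learner's randomness and the first $n-1$ rounds, and $\mathbb P_{\nu_0}(F)\ge7/8$.

Modify the algorithm so that it plays $x^\diamond$ from its first proposal violating (17) onwards. This does not change the probability of $F$ in any instance. For the modified algorithm in $\nu_0$, some $k\in[K']$ is played at most $(n-1)d/(sK')$ times in expectation during the first $n-1$ rounds.

In the first case, this number is at most $\sigma^2/(8\rho^2)$, so (15) bounds the total variation distance by $1/2$. In the second case, the number is at most $1/2$. The two interactions then coincide until $k$ is played, which gives the same bound.

Thus $\mathbb P_{\nu_k}(F)\ge3/8$. The regret of the original algorithm is nonnegative, and it is at least $n/2$ on $F$. Hence $\mathbb E_{\nu_k}[R_T]\ge3n/16$, which proves (b). ∎

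**Proof of Theorem 5.** Let $\epsilon=1/(8\sqrt T)$, and build a second instance by raising every mean cost by $\epsilon$. All margins decrease by $\epsilon$, so the inputs still satisfy Assumption 1. Let $F$ be the event that every $x_t$ has margin at least $\epsilon$ with respect to the original costs. By $\delta$-safety, $F$ has probability at least $7/8$ in the second instance.

The new means lie in $[1/4,7/8]$. The KL divergence between Bernoulli laws with means $\mu$ and $\mu'$ is at most $(\mu-\mu')^2/(\mu'(1-\mu'))$. The divergence between the two interactions is therefore at most $\frac{64}7T\epsilon^2=\frac17$.

By Pinsker's inequality, $F$ has probability at least $7/8-1/\sqrt{14}>1/2$ in the original instance. On $F$, the definition of $\Gamma$ gives $\ell^\top(x_t-x^*)\ge\Gamma\epsilon$ for every $t$. Summing over the rounds gives $R_T\ge\Gamma\sqrt T/8$. ∎
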